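# The Cost of Switching Policies in Markov Decision Processes with Deterministic or Known Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For Markov decision processes with deterministic transitions, $K$ state-action pairs and diameter $D$, Ortner's logarithmic regret bounds contain a switching term of order $DK\log T$, which he conjectured to be necessary. We replace this term by $DK\log\log D$ for the regret with respect to an $\varepsilon$-optimal policy. The same holds for the ordinary regret when the optimal cycle is unique. With several optimal cycles, the correct order for large horizons is $DK\log T/\log\log T$. We prove lower bounds for both terms. The upper bounds extend to all communicating processes with known transition probabilities, and their main term does not involve the diameter.

*Key words:* Markov decision process, regret, switching cost, diameter

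## 1. Introduction

We study learning in Markov decision processes (MDPs) whose rewards are random and unknown, and whose transitions are either deterministic or known. Let $K$ be the number of state-action pairs, $S$ the state space and $D$ the diameter. For deterministic transitions, Ortner [1, Theorem 7] bounded the expected regret after $T$ steps with respect to an $\varepsilon$-optimal policy by
$$O\Big(\frac{K\log T}{\varepsilon}+DK\log\frac{2T}{K}+|S|K\Big).$$
The ordinary regret obeys the same bound with $\varepsilon$ replaced by the gap $\Delta$ between the best and second-best cycle means. He left two questions open: whether the switching term $DK\log T$ is necessary, and whether such bounds hold for known stochastic transitions.

We answer both. Put $\Lambda:=\log\log(16D)$. In every communicating MDP with deterministic or known transitions, one algorithm, given neither $T$ nor $\varepsilon$ nor the gaps, achieves
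$$\mathbb E(R_{T,\varepsilon})=O\Big(\frac{K\log T}{\varepsilon}+DK\Lambda\Big),\tag{1}$$
$$\mathbb E(R_T)=O\Big(\sum_{a}\frac{\log T}{\Delta_a}+DK\Lambda\Big)\quad\text{if the optimal cycle is unique},\tag{2}$$
$$\mathbb E(R_T)=O\Big(\sum_{a}\frac{\log T}{\Delta_a}+DK\Lambda+\frac{D|A^*|\log T}{\log(2+\log_K T)}\Big)\quad\text{in general}.\tag{3}$$
Here $\Delta_a\ge\Delta$ is the smallest positive gap of a cycle through action $a$, and $A^*$ is the set of actions on optimal cycles. All implied constants are universal.

The term $DK\Lambda$ cannot be lowered in (1) or (2). For $\log T\ge\log^2K$, the last term of (3) is $O(DK\log T/\log\log T)$, and we show that this order is necessary as well. Thus the factor $K$ in the conjectured switching term is needed, but the factor $\log T$ is not.

For unknown stochastic transitions, the logarithmic bound of Jaksch et al. [2] has $D^2$ in its main term. Zamir et al. [3] obtain nearly constant regret in deterministic MDPs, but with known rewards. Saber et al. [4] give a problem-dependent logarithmic bound for known transitions by applying a bandit index to policies. Zhang et al. [5] consider undirected graphs with rewards on the vertices and a unique best vertex. Their bounds are $O(\sqrt{|S|T\log T}+D|S|\log T)$ and $O(|S|\log T/\Delta+\lambda|S|(\log\log T+\log\frac1\Delta))$, where $\lambda\ge D$ is the length of a longest simple path. Both switching terms grow with $T$.

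Asymptotic results go back to Agrawal et al. [6] for bandits with switching cost. Lower bounds are known for deterministic MDPs [7] and communicating MDPs [8], and Boone [9] attains the latter. These results concern the coefficient of $\log T$ in a fixed MDP. They indicate that switching is negligible in the limit, but do not determine its cost as a function of $D$, $K$ and $T$.

We use several earlier ideas. Square-root schedules with doubly logarithmic numbers of rounds come from Cesa-Bianchi et al. [10] and Perchet et al. [11]. Our lower bounds adapt arguments for bandits with few batches or switches [11, 12, 13]. In particular, the order $\log T/\log\log T$ appears as a lower bound on the number of batches in Gao et al. [12]. Jin et al. [14] size a batch by a rough estimate of the gap. Clipping confidence widths at the gaps is due to Simchowitz and Jamieson [15], and our $\Delta_a$ is analogous to the return gaps of Dann et al. [16]. The main new ingredients are a test, computable by planning, that decides which actions may be played for a long time, and a count of episodes that needs no mixing assumption.

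### 1.1. Outline

Section 2 contains definitions and basic facts, and Section 3 describes the algorithm. The upper and lower bounds are proved in Section 4. Section 5 applies the results to bandits with switching cost.

## 2. MDPs with Deterministic or Known Transitions

Each state $s$ of the finite set $S$ has a nonempty finite action set $A(s)$. These sets are disjoint, their union is $A$, and $K:=|A|\ge2$. Action $a$ belongs to state $s(a)$ and leads to $s'$ with probability $p(s'|a)$. Its rewards are i.i.d. in $[0,1]$ with mean $r(a)$, and are independent of the transitions and of the rewards of other actions.

The MDP is communicating. We let $D\ge1$ be its diameter, or an upper bound on it, so any state can be reached from any other in at most $D$ steps in expectation. The state and action at step $t$ are $s_t$ and $a_t$. Logarithms are natural unless a base is given.

A *policy* selects one action in each state. Each recurrent class of a policy has a stationary distribution, which we regard as a probability vector $\nu$ on $A$ and call a *cycle*. For deterministic transitions, these are the uniform distributions on simple directed cycles. For $f:A\to\mathbb R$ let
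$$\nu(f):=\sum_a\nu(a)f(a),\qquad G(f):=\max_\nu\nu(f).$$
The optimal average reward is $\rho^*=G(r)$. The regret $R_T$ is $T\rho^*$ minus the reward collected in $T$ steps, and $R_{T,\varepsilon}:=R_T-\varepsilon T$.

The gap of a cycle is $\Delta(\nu):=\rho^*-\nu(r)$. We set
$$\Delta_a:=\min\{\Delta(\nu):\nu(a)>0,\ \Delta(\nu)>0\},$$
with $\Delta_a:=1$ if there is no such cycle. We write $\Delta_\bullet$ for the function $a\mapsto\Delta_a$, and $\Delta:=\min_a\Delta_a$. The set $A^*$ is the union of the supports of the optimal cycles, and $S^*:=\{s(a):a\in A^*\}$.

We use the optimality equation for communicating MDPs [17, Chapters 8 and 9]. For every $f$ there is an $h_f:S\to\mathbb R$ such that
$$f(a)-G(f)\le \nabla h_f(a):=h_f(s(a))-\sum_{s'}p(s'|a)h_f(s')\qquad(a\in A),\tag{4}$$
with equality for at least one action in each state. A policy that uses only actions with equality is called *$f$-greedy*. The *Bellman gap* is $\delta:=\rho^*-r+\nabla h_r\ge0$. Since $\nu(\delta)=\Delta(\nu)$ for each cycle, $\delta$ vanishes on $A^*$.

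Given bounded stopping times $\sigma\le\tau$, we write $\Sigma(f)$ for the conditional expectation of $\sum_{t=\sigma}^{\tau-1}f(a_t)$ given the history up to $s_\sigma$. The function $f$ may depend on that history.

**Lemma 1.**

*(i) If $G(f)\le0$ and $f\ge-b$, then $\Sigma(f)\le bD$.*

*(ii) If $f\ge0$ and an $f$-greedy policy is followed, then $\Sigma(G(f)-f)\le D\,G(f)$.*

*(iii) $|\Sigma(\delta)-\Sigma(\rho^*-r)|\le D$.*

*Proof.* This is the usual span argument (cf. [2]). Summing (4) along a fastest route between two states gives
$$\max h_f-\min h_f\le D\,(G(f)-\min f).$$
By telescoping, $|\Sigma(\nabla h_f)|\le\max h_f-\min h_f$. The three claims now follow from (4). □

**Lemma 2.** *Suppose that the optimal cycle is unique, that $s_\sigma\in S^*$, and that the action of $A^*$ in state $s_\sigma$ is not played in steps $\sigma,\dots,\tau-1$. Then $\Sigma(\Delta_\bullet)\le\Sigma(\delta)+2D$.*

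*Proof.* Extend the run by a fastest route from $s_\tau$ back to $s_\sigma$. This route takes no action in $s_\sigma$. Let $x(a)$ be the expected number of plays of $a$ in the extended run. Since the run ends where it starts,
$$\sum_{a\in A(s)}x(a)=\sum_a x(a)p(s|a)\qquad(s\in S).$$
Any such $x\ge0$ is a nonnegative combination of cycles. Indeed, the states of positive mass are closed under the actions of positive mass, so the support of a nonzero $x$ contains a cycle. Subtract the largest possible multiple of that cycle and repeat.

As $x$ vanishes on an action of the optimal cycle, only suboptimal cycles occur in the combination. Each of them satisfies $\nu(\Delta_\bullet-\rho^*+r)\le0$. The return route contributes at least $-D$ to the expected sum of this function. Hence $\Sigma(\Delta_\bullet)\le\Sigma(\rho^*-r)+D$, and Lemma 1(iii) completes the proof. □

**Proposition 3.** *Unknown deterministic transitions can be determined in at most $(D+1)K$ steps.*

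*Proof.* While some visited state has an untried action, walk along tried actions to the nearest such state and play an untried action there. The walk has length at most $D$: take a shortest path in the full graph to any such state, and cut it before its first untried action. When the procedure stops, the visited states are closed under all actions, so they form all of $S$. □

This cost is absorbed by all our bounds. From now on the transitions and $D$ are known.

## 3. An Upper Confidence Bound Algorithm

Like UCycle [1], our algorithm QCycle follows an optimistic policy during each episode. It differs mainly in when an episode ends. Each action receives a *quota*, and the episode lasts until one quota is used up. The algorithm is shown in Figure 1.

---

**For** each episode, starting at step $t$, **do:**

1. *Estimates.* Let the *level* $L$ be the smallest power of two with $L\ge\max\{64,8\log(Kt)\}$. Put $\ell:=2\log(KL^3)$ and $\beta:=\sqrt{L/\ell}$. Let $n(a)$ be one plus the number of previous plays of $a$, and $\hat r(a)$ their average reward (zero if there are none). Set
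$$w:=\min\{1,\sqrt{\ell/n}\},\qquad \tilde r:=\hat r+\beta w,\qquad \tilde\rho:=G(\tilde r),\qquad \rho^+:=G(\hat r+w),$$
$$\gamma:=\min\{1,2/\tilde\rho\},\qquad g:=\gamma(\tilde\rho-\tilde r).$$

2. *Flagging.* For $F\subseteq A$ write
$$\phi_F:=\rho^+-\hat r-3w-2g-2\gamma\beta w\mathbb 1_F .$$
Start with $F=\varnothing$. While $G(\phi_F)>0$, take a cycle $\nu$ with $\nu(\phi_F)>0$. Among its actions outside $F$, add one with the largest $w$ to $F$.

3. *Quotas.* Set
$$Q(a):=\begin{cases}\big\lceil n(a)+D\sqrt{n(a)/L}\,\big\rceil,&a\in F,\\[2pt] \big\lceil \beta^2n(a)+D\sqrt{n(a)/L}\,\big\rceil,&a\notin F.\end{cases}$$

4. *Play.* Follow an $\tilde r$-greedy policy until some action $a$ has been played $Q(a)$ times in this episode. We say that $a$ *closes* the episode.

Figure 1: The QCycle algorithm.

---

The part $D\sqrt{n/L}$ of a quota risks a loss of order $D$, which is about the price of one switch. The factor $\beta^2$ reduces the number of switches between equally good cycles. Used for all actions, it could inflate the main term by $\beta^2$, because a suboptimal cycle might receive a long episode just before it would have been discarded. Flagging uses the narrow intervals $\hat r\pm w$ to detect this situation. The policy itself is chosen with the wide intervals $\hat r\pm\beta w$, which limits the damage when a narrow interval fails.

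An episode requires at most $K+3$ planning problems to be solved. For deterministic transitions, these reduce to maximum mean cycle computations [18].

We have $1\le\beta^2\le L$, and both $\ell$ and $\beta$ increase with the level. Also, $\gamma\tilde\rho\le2$, and $\nu(g)\ge0$ for every cycle $\nu$.

## 4. Online Regret Bounds

### 4.1. Logarithmic Upper Bounds

All our upper bounds are trivial for $T<K$. Fix $T\ge K$ and truncate the last episode at step $T$. Let $\bar L,\bar\ell,\bar\beta$ be the parameters for $t=T$, so that $\bar L=O(\log T)$. We bound
$$Z:=\mathbb E\sum_{t=1}^T\delta(a_t).$$
By Lemma 1(iii) and $\delta\ge0$, the expected regret at every step up to $T$ is at most $Z+D$.

An episode is *good* if $|\hat r-r|\le w$ for all actions at its start. It is *fair* if it is not good but $|\hat r-r|\le\beta w$ for all actions. Otherwise it is *bad*.

**Lemma 4.**

*(i) There are at most $KL$ episodes of level $L$, and at most $1+K\log_2(1+T/K)$ episodes in total.*

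*(ii) With probability at least $1-L^{-2}$, all episodes of level $L$ are good.*

*(iii) Bad episodes contribute $O(D)$ to $Z$.*

*Proof.* (i) An episode closed by $a$ at least doubles $n(a)$. At level $L$ we have $n(a)\le t\le e^{L/8}$, and $1+\log_2e^{L/8}\le L/4$. This gives the first claim. The second follows from concavity of the logarithm.

(ii) Let $X_N$ be the centered sum of the first $N$ rewards of an action. The maximal form of Hoeffding's inequality [19] states that
$$\mathbb P\Big\{\max_{N\le N_0}|X_N|\ge x\Big\}\le2e^{-2x^2/N_0}.$$
A narrow interval cannot fail for $N=0$. A failure with $2^j\le N<2^{j+1}$ requires
$$|X_N|>N\sqrt{\ell/(N+1)}\ge\sqrt{2^{j-1}\ell}.$$
This has probability at most $2e^{-\ell/2}=2/(KL^3)$. Sum over the $K$ actions and at most $L/4$ values of $j$.

(iii) By Hoeffding's inequality and a union bound over actions and sample sizes, a bad episode starts at step $t$ with probability at most $2Kte^{-L}$. Its length is at most $\sum_aQ(a)\le4KDLt$, so by Lemma 1(iii) its expected contribution is at most $5KDLt$. Since $Le^{-L}\le e^{-L/2}\le(Kt)^{-4}$, the total is at most $10D\sum_t(Kt)^{-2}$. □

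The next lemma shows that the flags account for the error of every cycle, and that an action is no longer flagged once it has been sampled enough.

**Lemma 5.** *The flagging loop is well defined and adds a new action in each iteration. In a good episode, the final set $F$ satisfies*
$$\Delta(\nu)\le2\nu(g)+\nu(4w+2\gamma\beta w\mathbb 1_F)\quad\text{for every cycle }\nu,\tag{5}$$
$$n(a)<4L/\Delta_a^2\quad\text{for every }a\in F.\tag{6}$$

*Proof.* Suppose that $\nu(\phi_F)>0$, and put
$$x:=\gamma(\tilde\rho-\nu(\hat r))=\nu(g)+\gamma\beta\nu(w)\ge0.$$
Since $\rho^+\le\min\{2,\tilde\rho\}=\gamma\tilde\rho$ and $\hat r\ge0$, we have $\rho^+-\nu(\hat r)\le x$. Thus $\nu(\phi_F)>0$ implies
$$2\gamma\beta\,\nu(w\mathbb 1_{A\setminus F})>x+3\nu(w).\tag{7}$$
In particular, $\nu$ has an action outside $F$.

Now let the episode be good. Then $\rho^*\le\rho^+$, so every cycle satisfies
$$\Delta(\nu)\le\rho^+-\nu(\hat r)+\nu(w).\tag{8}$$
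Together with the stopping condition $G(\phi_F)\le0$, this gives (5).

We claim that the loop never selects an optimal cycle. Let $\alpha:=2/(\beta+1)$. Then $\alpha\le\gamma$, because $\beta\ge1$ and $\tilde\rho\le1+\beta$. Moreover,
$$\hat r+w=(1-\alpha)(\hat r-w)+\alpha\tilde r\le(1-\alpha)r+\alpha\tilde r.$$
If $\nu$ is optimal, then $\rho^*\le\nu(\hat r+w)$. Hence
$$\begin{aligned}\rho^+&\le(1-\alpha)\rho^*+\alpha\tilde\rho\\&\le\nu(\hat r)+(1-\alpha+\alpha\beta)\nu(w)+\alpha(\tilde\rho-\nu(\tilde r))\\&\le\nu(\hat r)+3\nu(w)+\nu(g).\end{aligned}$$
So $\nu(\phi_F)\le0$ for every $F$, as claimed.

An action $a$ added to $F$ therefore lies on a suboptimal cycle $\nu$ satisfying (7). By (8) and the choice of $a$,
$$\Delta_a\le\Delta(\nu)\le x+\nu(w)<2\beta w(a)\le2\sqrt{L/n(a)}.$$
This is (6). □

To treat both kinds of regret together, call a pair $\varepsilon\in[0,1]$, $d:A\to(0,1]$ *admissible* if
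$$\nu(d)\le\Delta(\nu)+\varepsilon\quad\text{for every suboptimal cycle }\nu.$$
We will use two admissible pairs: the constant $d=\varepsilon$ with $\varepsilon>0$, and $d=\Delta_\bullet$ with $\varepsilon=0$. Put
$$\Gamma:=\sum_a\frac{\bar L}{d(a)}+DK\Lambda .$$
An episode is *costly* if it plays an action outside $A^*$. Only costly episodes contribute to $Z$. Let $M$ be their number.

**Proposition 6.** *For each admissible pair, $Z\le\varepsilon T+27D\,\mathbb E(M)+O(\Gamma)$.*

*Proof.* First consider a single episode. Set $u:=4w+2\gamma\beta w\mathbb 1_F$ if it is good, and $u:=2\gamma\beta w$ if it is fair. In both cases,
$$\Delta(\nu)\le2\nu(g)+\nu(u)\quad\text{for all cycles }\nu.\tag{9}$$
For good episodes this is (5). In a fair episode $\rho^*\le\min\{1,\tilde\rho\}\le\gamma\tilde\rho$, so
$$\Delta(\nu)\le\gamma(\tilde\rho-\nu(r))\le\nu(g)+2\gamma\beta\nu(w).$$

Define
$$c:=\max\{2u-d,0\},\qquad f:=\rho^*-r-\varepsilon-4g-c.$$
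Clearly $\nu(f)\le0$ for optimal $\nu$. For suboptimal $\nu$, admissibility and (9) give
$$\nu(f)\le2\Delta(\nu)-4\nu(g)-2\nu(u)\le0.$$
Further, $c\le8+4\gamma\tilde r$ and $4g\le8-4\gamma\tilde r$, so $f\ge-18$.

Apply Lemma 1 from the first step of the episode that uses an action outside $A^*$ to the end of the episode. Parts (i) and (ii) give $\Sigma(f)\le18D$ and $\Sigma(g)\le2D$. With part (iii) we obtain
$$\Sigma(\delta)\le27D+\Sigma(\varepsilon+c).$$
By Lemma 4(iii), it remains to show that the expected sum of $c(a_t)$ over good and fair episodes is $O(\Gamma)$.

Fix an action $a$ and drop it from the notation. Let $v_i$ be its number of plays in episode $i$, and define
$$J_i:=\min\big\{v_i\sqrt{L_i/n_i},\ D+\sqrt{n_iL_i}\big\}.$$
Lemma 15 in the appendix shows that, on every trajectory and for every $m\ge1$,
$$\sum_{i:n_i\le m}J_i=O\big(\sqrt{m\bar L}+D\Lambda\big),\qquad \sum_{i:n_i\le m}\frac{\min\{v_i,\beta_i^2n_i\}}{\sqrt{n_i}}=O\big(\bar\beta^2\sqrt m\big).\tag{10}$$

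*Good episodes with $a\in F$.* Here $2u\le12\sqrt{L_i/n_i}$, so $c_i=0$ unless $n_i\le144\bar L/d^2$. As $v_i\le2(n_i+D\sqrt{n_i/L_i})$, we have $v_ic_i\le24J_i$. By (10) the total is $O(\bar L/d+D\Lambda)$.

*Good episodes with $a\notin F$.* Here $2u\le8\sqrt{\ell_i/n_i}$, so $c_i=0$ unless $n_i\le64\bar\ell/d^2$. The quota implies
$$v_i\le2\min\{v_i,D\sqrt{n_i/L_i}\}+2\min\{v_i,\beta_i^2n_i\}.$$
Therefore
$$v_ic_i\le16J_i+16\sqrt{\bar\ell}\;\frac{\min\{v_i,\beta_i^2n_i\}}{\sqrt{n_i}}.$$
By (10) and $\bar\beta^2\bar\ell=\bar L$, the total is again $O(\bar L/d+D\Lambda)$.

*Fair episodes.* Here $2u\le4\sqrt{L_i/n_i}$, so $c_i=0$ unless $n_i\le16\bar L/d^2$. Since $\beta_i^2\le L_i$, the quota gives $v_ic_i\le8L_iJ_i$. Summed over all actions, the fair episodes of level $L$ thus contribute $O(L\Gamma)$. By Lemma 4(ii), there is such an episode with probability at most $L^{-2}$. As the levels are powers of two, the expected total is $O(\Gamma)$. □

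It remains to count costly episodes. Put
$$b_a:=\lceil200D/d(a)\rceil,\qquad m_a:=4\bar L/d(a)^2+4b_a .$$
An episode closed by $a$ is *early* if $n(a)\le m_a$ at its start, and *late* otherwise. Only the last episode can fail to be closed.

The closing action of an episode has $J_i\ge D$, and $\sqrt{m_a\bar L}=O(\bar L/d(a)+D)$. By (10), the number $M_0$ of early episodes satisfies
$$DM_0=O(\Gamma).\tag{11}$$
A late episode plays its closing action more than $4b_a$ times.

**Theorem 7.** *For all $T\ge2$ and $\varepsilon\in(0,1]$, the regret of QCycle satisfies*
$$\mathbb E(R_{T,\varepsilon})=O\Big(\frac{K\log T}{\varepsilon}+DK\log\log(16D)\Big).$$

*Proof.* Use the admissible pair with tolerance $\varepsilon/2$ and constant $d=\varepsilon/2$. Each late episode has at least $400D/\varepsilon$ steps, so
$$M\le1+M_0+\frac{\varepsilon T}{400D}.$$
Proposition 6 and (11) give $Z\le\varepsilon T+O(\Gamma)$. □

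For the ordinary regret there is no allowance $\varepsilon T$ to pay for late episodes. We charge them to a small fraction of $Z$ itself.

**Theorem 8.** *For all $T\ge2$, the regret of QCycle satisfies*
$$\mathbb E(R_T)=O\Big(\sum_{a\in A}\frac{\log T}{\Delta_a}+DK\log\log(16D)+\frac{D|A^*|\log T}{\log(2+\log_KT)}\Big).$$
*If the optimal cycle is unique, the last term can be omitted.*

*Proof.* Use $d=\Delta_\bullet$ and $\varepsilon=0$. Let $M_1$ count the late episodes closed by an action outside $A^*$. The function
$$f:=\Delta_\bullet\mathbb 1_{A\setminus A^*}-(\rho^*-r)$$
has $G(f)\le0$ and $f\ge-1$. In each episode counted by $M_1$, the sum of $\Delta_\bullet\mathbb 1_{A\setminus A^*}$ is at least $200D$. Lemma 1, applied to the whole run, gives
$$200D\,\mathbb E(M_1)\le Z+2D.\tag{12}$$

*The general case.* By Lemma 4, the expected number of episodes that are not good is at most $\sum_LK/L\le K$. Consider a good late episode closed by $a\in A^*$. By (6) we have $a\notin F$, so the episode multiplies $n(a)$ by at least $1+\beta^2$. Writing $\beta_L$ for the value of $\beta$ at level $L$, the number of such episodes for given $a$ and $L$ is at most
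$$1+\frac{L/8}{\log(1+\beta_L^2)}\le\frac{2L}{\log(1+\beta_L^2)}.$$
For $L=2^{-j}\bar L$ we have $1+\bar\beta^2\le2^j(1+\beta_L^2)\le(1+\beta_L^2)^{j+1}$. Hence the sum over all levels is at most
$$\frac{2\bar L}{\log(1+\bar\beta^2)}\sum_{j\ge0}(j+1)2^{-j}=\frac{8\bar L}{\log(1+\bar\beta^2)}.$$
Moreover,
$$\bar\beta^2\ge\min\Big\{\frac{\bar L}{4\log K},\frac{\bar L}{12\log\bar L}\Big\}=\Omega\big(\sqrt{\log_KT}\big).$$
Together with $\bar\beta\ge1$, this shows that $\log(1+\bar\beta^2)=\Omega(\log(2+\log_KT))$. By (11) and (12), the total number $M'\ge M$ of episodes therefore satisfies
$$D\,\mathbb E(M')\le\frac Z{200}+O\Big(\Gamma+\frac{D|A^*|\log T}{\log(2+\log_KT)}\Big).\tag{13}$$
Insert this in Proposition 6 and solve for $Z$.

*A unique optimal cycle.* Call a step an *exit* if its state lies in $S^*$ and its action does not lie in $A^*$. The set $S^*$ is closed under the actions in $A^*$. So a costly episode starts outside $S^*$ or contains an exit.

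An episode starting outside $S^*$ is either the first one or follows an episode closed by an action outside $A^*$. There are at most $1+M_0+M_1$ such episodes.

Now consider the late episodes that contain an exit. Let $M_2$ count those in which the closing action $a$ is played at least $b_a$ times from the first exit on, and let $M_3$ count the others. Then
$$M\le2+2M_0+M_1+M_2+M_3.\tag{14}$$

The policy is fixed within an episode, so Lemma 2 applies from the first exit to the end of the episode. In an episode counted by $M_2$, the sum of $\Delta_\bullet$ over these steps is at least $200D$. Summing Lemma 2 over all episodes with an exit gives
$$200D\,\mathbb E(M_2)\le Z+2D\,\mathbb E(M).\tag{15}$$

To bound $M_3$, fix an action $a$. Let $H_i$ be the event that $n_i(a)>m_a$ and that episode $i$ plays $a$ at least $\lceil Q/2\rceil$ times before any exit, where $Q=Q_i(a)$. On $H_i$ we have $Q>4b_a$.

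Condition on the history up to the $\lceil Q/2\rceil$-th play, and imagine that the episode's policy is continued forever. Let $Y$ be the number of further plays of $a$ before the first exit. Let $\xi$ be the probability that a play of $a$ is followed by another one before any exit. The Markov property gives
$$\mathbb P\{Y=j\}=\xi^j(1-\xi)\le\frac1{j+1}.$$

If episode $i$ is closed by $a$ and counted by $M_3$, then the number of plays of $a$ before its first exit lies in $(Q-b_a,Q]$. So $H_i$ holds and
$$\lfloor Q/2\rfloor-b_a<Y\le\lfloor Q/2\rfloor.$$
Each of these $b_a$ values $j$ has $j+1\ge Q/4$. The conditional probability is therefore at most $4b_a/Q\le m_a/n_i(a)$. Each occurrence of $H_i$ multiplies $n(a)$ by at least $3/2$, so on every trajectory
$$\sum_i\mathbb 1_{H_i}\frac{m_a}{n_i(a)}\le\sum_{j\ge0}(2/3)^j=3.$$
Summing over the actions yields $\mathbb E(M_3)\le3K$.

Combining this with (11), (12), (14) and (15), we obtain
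$$D\,\mathbb E(M)\le Z/99+O(\Gamma).\tag{16}$$
Proposition 6 now gives $Z=O(\Gamma)$. □

Choosing $\varepsilon=\min\{1,\sqrt{K\log T/T}\}$ in Theorem 7 gives a bound without gaps.

**Corollary 9.** *For all $T\ge2$, QCycle satisfies $\mathbb E(R_T)=O(\sqrt{KT\log T}+DK\log\log(16D))$.*

**Remark 10.** By Lemma 4(i) and Proposition 6, the last term of Theorem 8 may also be replaced by $DK\log(2+T/K)$. If $T\ge DK$, this expression also dominates $DK\Lambda$ up to a constant. If $T<DK$, the regret is at most $DK$. So, up to constants, our bounds are never larger than the bounds on the expected regret in [1].

### 4.2. Lower Bounds

A main term of order $K\log T/\Delta$ is necessary when $K\ge2|S|$ [1, Theorem 11]. We now show that the switching terms are necessary too, already for deterministic transitions. The learner may be randomized and may know $T$ and the transition graph.

Fix integers $D\ge2$ and $K\ge\max\{2D,48\}$, and let $k:=\lceil K/6\rceil\ge8$. Take a directed path on $D-1$ states, together with $k$ further states. Each further state has a loop, an edge to the start of the path, and an edge from the end of the path. This graph has diameter $D$ and $3k+D-2\le K$ edges. Add parallel copies of a non-loop edge to obtain exactly $K$ edges. Moving from one loop to another takes at least $D$ steps.

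The loops have Bernoulli rewards, and all other edges have reward zero. In the MDP $\mathcal M_\eta$, where $\eta\ge0$, loop $1$ has mean $\frac12+\eta$ and the other loops have mean $\frac12$. For $j\ge2$ and $0<\theta\le\frac18$ with $\theta\ge2\eta$, the MDP $\mathcal M_{\eta,j,\theta}$ is obtained by raising the mean of loop $j$ to $\frac12+\theta$. It has a unique optimal cycle and gap $\theta-\eta\ge\theta/2$. In all these MDPs, every step has nonnegative expected regret.

**Lemma 11.** *Let $t\ge k$ and $\theta:=\frac18\sqrt{k/t}\ge2\eta$. Suppose that an algorithm has $\mathbb E(R_T)\le U$ in each $\mathcal M_{\eta,j,\theta}$, where $U>0$, and that $t+64U/\theta\le t'\le T$. Then its expected regret in $\mathcal M_\eta$ during steps $t+1,\dots,t'$ is at least $kD/8$.*

*Proof.* Let $E_j$ be the event that loop $j$ is played at most $N:=\lfloor4t/k\rfloor$ times up to step $t$, and never in steps $t+1,\dots,t'$. Write $\mathbb P$ and $\mathbb P_j$ for the laws in $\mathcal M_\eta$ and $\mathcal M_{\eta,j,\theta}$. Since $U\ge\mathbb P_j(E_j)(t'-t)\theta/2$, we have $\mathbb P_j(E_j)\le1/32$.

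The event $E_j$ depends on the rewards of loop $j$ only through the first $N$ of them. For one such reward, the likelihood ratio $d\mathbb P/d\mathbb P_j$ has second moment $(1-4\theta^2)^{-1}$ under $\mathbb P_j$. By the Cauchy–Schwarz inequality and $4\theta^2N\le\frac14$,
$$\mathbb P(E_j)^2\le(1-4\theta^2)^{-N}\,\mathbb P_j(E_j)\le\frac43\cdot\frac1{32}<\frac1{16}.$$

At most $k/4$ loops are played more than $N$ times up to step $t$. So in $\mathcal M_\eta$, the expected number of distinct loops played in steps $t+1,\dots,t'$ is at least
$$\tfrac34(k-1)-\tfrac k4\ge\tfrac k2-1.$$
The expected number of moves between loops in these steps is thus at least $k/2-2\ge k/4$. Each move costs at least $D/2$. □

**Theorem 12.** *Let $D$ be sufficiently large, $K\ge2D$, $\omega:=\exp(\sqrt{\log D})$ and $T\ge K(D/\omega)^2$. For every algorithm there is a deterministic transition MDP with $K$ actions, diameter $D$, a unique optimal cycle and $\Delta\ge\omega/(16D)$, in which*
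$$\mathbb E(R_T)\ge\tfrac1{144}DK\log\log D.$$

*Proof.* Let $\eta:=\omega/(16D)$ and $U:=kD\log\log D$. Both $\mathcal M_\eta$ and the MDPs $\mathcal M_{\eta,j,\theta}$ have a unique optimal cycle and gap at least $\eta$. We may assume that the regret is at most $U$ in each $\mathcal M_{\eta,j,\theta}$, since otherwise we are done.

Define
$$t_0:=k,\qquad x_i:=\sqrt{t_i/k},\qquad t_{i+1}:=\lceil t_i+512Ux_i\rceil,\qquad B:=514D\log\log D.$$
As long as $x_i\le D$, we have $x_{i+1}^2\le Bx_i$, and hence $x_{i+1}\le B^{1-2^{-i-1}}$. For $i\le I:=\lfloor\frac13\log_2\log D\rfloor$ and large $D$,
$$B^{1-2^{-i}}\le B\exp\big(-(\log D)^{2/3}\big)\le D/\omega .$$
By induction, $x_i\le D/\omega$ for all $i\le I$. This gives $t_i\le T$ and $1/(8x_i)\ge2\eta$.

Lemma 11 therefore applies to each of the $I$ intervals $(t_i,t_{i+1}]$ with $i<I$. The regret in $\mathcal M_\eta$ is at least $IkD/8$, and $I\ge\frac13\log\log D$ for large $D$. □

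Take $K$ polynomial in $D$, $T=\lceil K(D/\omega)^2\rceil$ and $\varepsilon=\omega/(16D)$. Then $\varepsilon T$, $K\log T/\varepsilon$ and $K\log T/\Delta$ are all $o(DK)$. Hence $\Lambda$ cannot be replaced by $o(\log\log D)$ in (1) or (2), whatever the constant in the main term.

**Theorem 13.** *For each $C\ge1$ there is a $T_0$ such that the following holds for $T\ge\max\{T_0,K^6\}$. Suppose that an algorithm satisfies*
$$\mathbb E(R_T)\le CK\Big(\frac1\Delta+D\Big)\log T$$
*in all the MDPs $\mathcal M_{0,j,\theta}$. Then in $\mathcal M_0$, where $\Delta=\frac12$,*
$$\mathbb E(R_T)\ge\frac{DK\log T}{192\log\log T}.$$

*Proof.* Let $t\ge kD^2$ and $\theta=\frac18\sqrt{k/t}$. Then $D\le\sqrt{t/k}$, so the regret assumption of Lemma 11 holds with $U=54C\sqrt{kt}\log T$. For $q:=\lceil30000\,C\log T\rceil$ we have $t+64U/\theta\le qt$.

Apply the lemma to the intervals $(kD^2q^i,kD^2q^{i+1}]$, $i\ge0$, that end by step $T$. Since $kD^2\le K^3\le\sqrt T$, their number is at least
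$$\frac{\log T}{2\log q}-1\ge\frac{\log T}{4\log\log T}$$
for large $T$. Each interval contributes at least $DK/48$. □

Consequently, in this range of parameters, any bound $CK\log T/\Delta+\Psi(K,D,T)$ that holds for all deterministic transition MDPs must have
$$\Psi\ge\frac{DK\log T}{192\log\log T}-2CK\log T.$$
Indeed, either $\Psi>CDK\log T$ or Theorem 13 applies. For $\log T\ge\log^2K$, this matches the switching terms of Theorem 8 up to a constant factor, except when they are already absorbed by the main term.

## 5. An Application: Bandits with Switching Cost

Consider a bandit with $K$ arms in which each change of arm costs $\kappa$. Run QCycle on the corresponding one-state MDP with $D:=\max\{1,\kappa\}$. Here $\Delta_a$ is the usual gap for a suboptimal arm, and equals $1$ for an optimal arm.

**Corollary 14.** *If the best arm is unique, the expected regret including switching costs is*
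$$O\Big(\sum_{a:\,r(a)<\rho^*}\frac{\log T}{\rho^*-r(a)}+(1+\kappa)K\log\log(16+\kappa)\Big).$$
*With several best arms, it satisfies (3).*

*Proof.* Each episode plays a single arm. In general there are at most $M'$ switches, and (13) bounds their cost. If the best arm is unique, each switch begins or ends a costly episode. There are then at most $2M$ switches, and (16) applies. □

With a unique best arm, the switching term thus depends on neither the horizon nor the gaps. The corresponding term in [1, Corollary 13] is $\kappa K\log_2(2T/K)$.

## 6. Conclusion

With deterministic or known transitions, logarithmic regret needs the diameter only in additive terms. Against an $\varepsilon$-optimal policy, or with a unique optimal cycle, the best additive term valid for all horizons has order $DK\log\log D$. With several optimal cycles, the learner must keep revisiting them, and for large horizons this costs order $DK\log T/\log\log T$ in the worst case.

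Our results concern the expected regret, and we have not optimized the constants. When there are several optimal cycles and $T$ is polynomial in $K$, the switching terms of Theorems 8 and 13 still differ by a factor of order $\log\log T$. Closing this gap remains open.

## A. Two Inequalities and their Proof

**Lemma 15.** *Both estimates in (10) hold on every trajectory.*

*Proof.* Let $(y_i)$ be a positive nondecreasing sequence and $\psi$ a nonnegative function. For $0<z<z'$,
$$\sum_{i:\,z\le y_i<z'}\frac{\min\{y_{i+1}-y_i,\psi(y_i)\}}{\sqrt{y_i}}\le\frac{z'-z}{\sqrt z}+\sup_{z\le y<z'}\frac{\psi(y)}{\sqrt y}.\tag{17}$$
To see this, bound the last summand using $\psi$ and telescope the others. Below, for the last episode $i$ we put $n_{i+1}:=n_i+v_i$ and $L_{i+1}:=L_i$.

For the first estimate, take $y_i:=n_iL_i/D^2$ and $\psi(y):=\sqrt y+y$. Since $y_{i+1}-y_i\ge v_iL_i/D^2$, the value $J_i/D$ is at most the $i$-th summand in (17). The relevant $y_i$ lie in $[D^{-2},m\bar L/D^2]$.

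Cover $(0,\frac12)$ by the intervals $[z,\sqrt z)$ with $z=2^{-2^j}$, $j\ge1$. Each contributes at most $3$, and only $O(\Lambda)$ of them meet $[D^{-2},\infty)$. Cover $[\frac12,\infty)$ by the intervals $[z,2z)$ with $z=2^j$, $j\ge-1$. Each contributes at most $\sqrt z+1+\sqrt{2z}\le4\sqrt z$. The sum over $z\le m\bar L/D^2$ is $O(\sqrt{m\bar L}/D)$. Multiplying by $D$ gives the first estimate.

For the second estimate, take $y_i:=n_i$ and $\psi(y):=\bar\beta^2y$. Each dyadic interval $[z,2z)$ contributes at most $3\bar\beta^2\sqrt z$, and the sum over $1\le z\le m$ is $O(\bar\beta^2\sqrt m)$. □

## References

[1] R. Ortner. Online regret bounds for Markov decision processes with deterministic transitions. *Theoret. Comput. Sci.*, 411:2684–2695, 2010.

[2] T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

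[3] G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

[4] H. Saber, F. Pesquerel, O.-A. Maillard, and M. S. Talebi. Logarithmic regret in communicating MDPs: Leveraging known dynamics with bandits. In *ACML 2023*, PMLR 222:1167–1182.

[5] T. Zhang, K. Johansson, and N. Li. Multi-armed bandit learning on a graph. arXiv:2209.09419, 2022.

[6] R. Agrawal, M. V. Hegde, and D. Teneketzis. Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Trans. Automat. Control*, 33:899–906, 1988.

[7] D. Tranos and A. Proutiere. Regret analysis in deterministic reinforcement learning. arXiv:2106.14338, 2021.

[8] V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

[9] V. Boone. Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064, 2025.

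[10] N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. In *Advances in Neural Information Processing Systems 26*, 2013.

[11] V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Ann. Statist.*, 44:660–681, 2016.

[12] Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. In *Advances in Neural Information Processing Systems 32*, 2019.

[13] D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

[14] T. Jin, P. Xu, X. Xiao, and Q. Gu. Double explore-then-commit: Asymptotic optimality and beyond. In *COLT*, 2021.

[15] M. Simchowitz and K. Jamieson. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *Advances in Neural Information Processing Systems 32*, 2019.

[16] C. Dann, T. V. Marinov, M. Mohri, and J. Zimmert. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In *Advances in Neural Information Processing Systems 34*, 2021.

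[17] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[18] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Math.*, 23:309–311, 1978.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
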